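# Second-Order Optimality Bounds in Strategy Synthesis for Generic Partially-known Switched Systems with Analytic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Laurenti, Frew and Lahijanian synthesize LTL$_f$ strategies for partially-known switched stochastic systems. They bound the distance to optimality by the difference between an optimistic and a pessimistic satisfaction probability. We replace this difference by the value of an optimal stopping problem on the abstraction. On a sound abstraction the new bound is valid for every noise density, needs no bound on the horizon, and is never larger than theirs.

Suppose further that the noise density is analytic, the dynamics are Lipschitz, and the regions of interest have null boundaries. We prove that, almost surely after an arbitrarily small Matérn Gaussian perturbation of the dynamics, the new bound averaged over initial states is quadratic in the learning and discretization errors. No margin condition is assumed, and the constant depends on the system. For the squared exponential kernel and $N$ uniform samples per mode on a box, the rate is $\tilde O(1/N)$.

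For Gaussian noise, consider such a system whose optimal mode switches inside a region and whose unknown part satisfies the norm bound strictly. There, no valid bound is smaller in order than $1/N$, and no method that encloses the optimal probability in an interval does better than $1/\sqrt N$.

## 1 Introduction

A strategy for a safety-critical system should come with two guarantees: how likely it is to succeed, and how much better another strategy could do. The second tells the designer whether more data or a finer model can still improve the controller. This paper asks how quickly that guarantee can improve when part of the dynamics must be learned.

Interval Markov decision processes (IMDPs) are a standard abstraction of stochastic systems [2, 3]. Jackson et al. [1] combine them with Gaussian process (GP) regression. Their main result, [1, Theorem 2], bounds the loss of the synthesized strategy by $\hat p^*-\check p$, an optimistic value minus a pessimistic one. It gives no rate. For bounded horizons and more general models, recent work proves convergence with known [4] and unknown [5, 6] dynamics. Each of these guarantees encloses the optimal probability in an interval, as do the policy certificates of [7] for rewards. We call such an interval a *bracket*.

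The actual loss of a learned strategy can be much smaller than the error in its value. Such fast rates follow from margin or stability assumptions [8–12], which concern the unknown optimal value function. The closest work is that of Hu, Kallus and Uehara [10]. They obtain regret $O(1/N)$ in linear models under a margin condition with exponent one, and argue heuristically that this exponent should be generic. For finite MDPs, ties can be removed by perturbing the rewards [13]. An LTL$_f$ problem has no rewards to perturb. A change in the dynamics moves the whole value function and acts on all automaton states at once.

This work strengthens [1, Theorem 2] in three steps.

1. We give a computable error bound that never exceeds $\hat p^*-\check p$, for the same sound abstraction and the same strategy (Theorem 1).
2. For analytic noise, Lipschitz dynamics and regions with null boundaries, we prove that the averaged bound is of second order for almost every system (Theorems 2–4). "Almost every" refers to the Gaussian perturbations specified in Theorem 3, which is the main technical contribution.
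3. For Gaussian noise and under a switching condition, we prove lower bounds at each individual regular system strictly inside the norm ball (Theorem 5). They show that our rate for the squared exponential kernel is optimal up to logarithms, and that no bracket attains it.

The second step confirms the heuristic of [10] at every automaton state from which the task can remain undecided after another step. At the other states the margin condition can fail on an open set of systems (Section 8.3), and we use a different argument.

The bound itself builds on action elimination [14] and the regret Bellman equation of [15]; see also [16]. The recursion in [15] adds losses along the path of a terminating policy. Ours charges only the first deviation and does not require termination. Proving genericity with finite-dimensional families of perturbations follows the idea of prevalence [17].

## 2 Problem Formulation

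As in [1], the system is
$$\mathbf x_{k+1}=f_{\mathbf u_k}(\mathbf x_k)+g_{\mathbf u_k}(\mathbf x_k)+\mathbf v_k,\qquad \mathbf x_k\in\mathbb R^n,\quad \mathbf u_k\in U, \tag{1}$$
with $2\le |U|<\infty$. The maps $f_u$ are known and continuous, and the maps $g_u$ are unknown. We write $F_u=f_u+g_u$. The noise is i.i.d., with known density $p_v$ and $\theta$-sub-Gaussian coordinates.

We work in a compact set $X$. The dataset contains $N$ transitions per mode. Each starts at a point of $X$ chosen before its noise is drawn.

**Assumption 1.** A continuous kernel $\kappa$ with $\kappa(x,x)\le1$ and a constant $B$ are given. Each component $g_u^{(i)}$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ on $X$.

Finitely many closed regions of interest define a labeling $L:X\to2^{AP}$. Put $X_\ell=L^{-1}(\ell)$, and call the label $\ell$ *present* if $\operatorname{vol}X_\ell>0$. The next assumption is needed for rates but not for correctness.

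**Assumption 2.** The density $p_v$ is real-analytic on $\mathbb R^n$, each $\partial X_\ell$ has volume zero, and $F$ is Lipschitz on $X$.

The noise condition holds for nondegenerate Gaussian noise, and for any noise with an independent nondegenerate Gaussian summand.

### 2.1 Linear Temporal Logic on Finite Traces

An LTL$_f$ formula $\varphi$ translates into a deterministic finite automaton (DFA) [18]. Let $s_0$ be its initial state, $S_F$ its accepting set, and $s\cdot\ell$ the successor of $s$ under $\ell$. Following [1], a path satisfies $\varphi$ if some prefix stays in $X$ and has an accepted trace. The length of the prefix is unrestricted. We write $s_x=s_0\cdot L(x)$.

We consider only DFA states reachable by a nonempty word. A state $s\notin S_F$ is *live* if a word of present labels leads from it to $S_F$, and *dead* otherwise. Since the noise has a density, acceptance from a dead state has probability zero. A live state is *inner* if some present label leads from it to a live state, and *terminal* otherwise.

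### 2.2 Problem Statement

A switching strategy $\pi$ is a measurable map from finite paths to modes. Let $p^\pi(x)$ be its satisfaction probability from $x$, and let $p^*(x)=\sup_\pi p^\pi(x)$.

**Problem 1.** Given the data and $\delta\in(0,1)$, compute a strategy $\pi$, bounds on $p^\pi$, and numbers $\varepsilon_x$ that are as small as possible. With probability at least $1-\delta$ over the data, the bounds must hold and
$$p^*(x)-p^\pi(x)\le\varepsilon_x\qquad\text{for all }x\in X. \tag{2}$$

*Overview of the Approach.* Let $\rho$ be the combined learning and discretization error. A competing strategy can gain only where the abstraction cannot tell which mode is best. Under Assumption 2, the gain there is $O(\rho)$. We prove that for almost every system these states have volume $O(\rho)$. The stopping problem multiplies the two factors without knowing either in advance.

## 3 Preliminaries

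### 3.1 Gaussian Process Regression

For a mode $u$, let $x_1,\dots,x_N$ be the starting points, $K_u$ their kernel matrix, and $k_u(x)=(\kappa(x,x_j))_j$. Let $\mathbf y^{(i)}$ list the $i$-th components of the residuals $x_j^+-f_u(x_j)$. Set
$$\hat g_u^{(i)}(x)=k_u(x)^\top(I+K_u)^{-1}\mathbf y^{(i)},\qquad \sigma_u(x)^2=\kappa(x,x)-k_u(x)^\top(I+K_u)^{-1}k_u(x).$$
Equivalently,
$$\sigma_u(x)^2=\sup\Big\{w(x)^2:\ \|w\|_\kappa^2+\sum_j w(x_j)^2\le1\Big\}. \tag{3}$$

**Lemma 1** ([19], with a union bound). *Let $\beta_u=B+\theta\sqrt{\log\det(I+K_u)+2\log(n|U|/\delta)}$. Under Assumption 1, the event*
$$\mathcal E=\{|\hat g_u^{(i)}(x)-g_u^{(i)}(x)|\le\beta_u\sigma_u(x)\text{ for all }x\in X,\ u,\ i\}$$
*has probability at least $1-\delta$.*

For the squared exponential kernel, $\log\det(I+K_u)=O(\log^{n+1}N)$ [20].

### 3.2 Interval Markov Decision Processes

An uncertain MDP has a finite state set $Z$ and, for each state and action, a nonempty polytope $\Gamma(z,u)$ of distributions on $Z$. It is an IMDP if these polytopes are given by an interval for each transition probability. Our models have two absorbing states, $\mathsf{acc}$ and $\mathsf{rej}$.

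Let $\check V$ and $\hat V$ be the maximal probabilities of reaching $\mathsf{acc}$ when the distributions are chosen adversarially and cooperatively, respectively. Define
$$\check Q(z,u)=\min_{\gamma\in\Gamma(z,u)}\gamma\cdot\check V,\qquad \hat Q(z,u)=\max_{\gamma\in\Gamma(z,u)}\gamma\cdot\hat V .$$
We use standard facts about finite reachability games [2, 21]. First, $\check V=\max_u\check Q$ and $\hat V=\max_u\hat Q$. Second, there is a stationary *robust optimal* strategy $\pi$. It satisfies $\check Q(z,\pi(z))=\check V(z)$, and iterating $w(z)\leftarrow\min_{\gamma\in\Gamma(z,\pi(z))}\gamma\cdot w$ from $\mathbf 1_{\mathsf{acc}}$ converges to $\check V$. Let $\hat V^\pi$ be the limit of the same iteration with a maximum.

### 3.3 Analytic Sets and Gaussian Measures

A *Lipschitz hypersurface* in $\mathbb R^d$ is a set $\{\psi=0\}$, where $\psi$ is Lipschitz and $\psi(w+te)=\psi(w)+t$ for some unit vector $e$. In other words, it is a rotated Lipschitz graph.

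**Fact A.** The zero set of a nonzero real-analytic function on $\mathbb R^d$ has volume zero. Each bounded part of it is covered by finitely many Lipschitz hypersurfaces.

The covering follows from the decomposition of bounded subanalytic sets into finitely many L-regular cells [22].

**Fact B.** Let $\mu$ be a Gaussian measure on a separable Banach space, and let $h_1,\dots,h_k$ belong to its Cameron–Martin space. A Borel set $A$ is $\mu$-null if $\{t\in\mathbb R^k:F+\sum t_ih_i\in A\}$ is Lebesgue-null for every $F$.

Indeed, Fubini's theorem gives $\mu(A-\sum t_ih_i)=0$ for some $t$, and such translations preserve null sets by the Cameron–Martin theorem [23].

## 4 IMDP Abstraction

### 4.1 States and Actions

Partition $X$ into finitely many Borel cells $q$, each of constant label and of diameter at most $\eta$. We build the product with the DFA directly. Its actions are the modes. Its states are $\mathsf{acc}$, $\mathsf{rej}$, and the pairs $(q,s)$ with $s$ live.

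For $x\in q$, let $z(x,s)$ be $\mathsf{acc}$, $\mathsf{rej}$ or $(q,s)$ according as $s$ is accepting, dead or live. Put $z_x=z(x,s_x)$. For live $s$, let
$$E_s(z')=\{x'\in X:\ z(x',s\cdot L(x'))=z'\},$$
and add $\mathbb R^n\setminus X$ to $E_s(\mathsf{rej})$. These sets partition $\mathbb R^n$.

### 4.2 Transition Probability Bounds

Let $Y(q,u)$ be the smallest closed box containing $f_u(x)+\hat g_u(x)+\beta_u\sigma_u(x)[-1,1]^n$ for all $x\in q$. The transition from $(q,s)$ to $z'$ under $u$ receives the interval
$$\{P[y+\mathbf v\in E_s(z')]:\ y\in Y(q,u)\}. \tag{4}$$
Thus we use exact extrema, as in [3], and treat all accepting successors as one set. Unlike [1], we keep the confidence $1-\delta$ separate from the transition probabilities.

An uncertain MDP on $Z$ is *sound* if the distribution $(P[F_u(x)+\mathbf v\in E_s(z')])_{z'}$ belongs to $\Gamma((q,s),u)$ whenever $x\in q$. On $\mathcal E$ we have $F_u(q)\subseteq Y(q,u)$, so (4) is sound. If $F$ is Lipschitz, then on $\mathcal E$ we also have
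$$\rho:=\max_{q,u}\operatorname{diam}Y(q,u)\le\sqrt n\,\Big(\operatorname{Lip}(F)\,\eta+4\max_u\beta_u\|\sigma_u\|_\infty\Big). \tag{5}$$

## 5 Strategy Synthesis

### 5.1 Near-optimal Robust Strategy

As in [1], take a robust optimal strategy $\pi$ and run it on (1) by tracking the cell and the DFA state. For $z=(q,s)$ define
$$d(z)=\max\Big\{0,\ \max_{u\ne\pi(z)}\hat Q(z,u)-\check V(z)\Big\},$$
and put $d=0$ at the absorbing states. The inner maximum omits the chosen mode, so $d$ vanishes wherever the abstraction proves that mode optimal.

Let $\varepsilon$ be the least nonnegative solution of
$$\varepsilon(z)=\max\Big\{d(z),\ \max_{\gamma\in\Gamma(z,\pi(z))}\gamma\cdot\varepsilon\Big\}, \tag{6}$$
and set $\varepsilon_x=\varepsilon(z_x)$.

Equation (6) describes a player who either follows $\pi$ or stops and wins with probability $d(z)$. Computing $\varepsilon$ is therefore one more optimistic reachability problem, with two actions per state.

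### 5.2 Correctness

**Theorem 1.** *For every sound abstraction, every noise density and every $x\in X$,*
$$\check V(z_x)\le p^\pi(x)\le\hat V^\pi(z_x),\qquad p^*(x)-p^\pi(x)\le\varepsilon_x\le\hat V(z_x)-\check V(z_x).$$
*In particular, under Assumption 1 the abstraction (4) solves Problem 1.*

The rightmost term is the bound $\hat p^*-\check p$ of [1].

*Proof.* Consider the continuous product process, whose states are $\mathsf{acc}$, $\mathsf{rej}$ and the pairs $(x,s)$ with $s$ live. Let $T_u$ be its transition operator. Let $V^\pi$ and $V$ be its probabilities of reaching $\mathsf{acc}$ under $\pi$ and under optimal control. We view functions on $Z$ as functions of $(x,s)$ through $z=z(x,s)$.

By soundness, $T_uw$ lies between the minimum and maximum of $\gamma\cdot w$ over $\Gamma(z,u)$ for every function $w$ on $Z$. Induction on the horizon gives $\check V\le V^\pi\le\hat V^\pi$.

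Put $\psi=\min\{V^\pi+\varepsilon,\hat V\}$. For every $u$ we have $T_u\psi\le\hat Q(z,u)\le\hat V$. If $u=\pi(z)$, then (6) gives
$$T_u\psi\le T_uV^\pi+T_u\varepsilon\le V^\pi+\varepsilon .$$
If $u\ne\pi(z)$, then
$$T_u\psi\le\hat Q(z,u)\le\check V+d\le V^\pi+\varepsilon .$$
Hence $T_u\psi\le\psi$ for all $u$. So $\psi$ is a nonnegative supermartingale under every strategy, and it equals one at $\mathsf{acc}$. It follows that $V\le\psi$, which gives both $V-V^\pi\le\varepsilon$ and $V\le\hat V$.

Finally, $d\le\hat V-\check V$, and every $\gamma\in\Gamma(z,\pi(z))$ satisfies
$$\gamma\cdot(\hat V-\check V)\le\hat Q(z,\pi(z))-\check Q(z,\pi(z))\le\hat V(z)-\check V(z).$$
The iterates of (6) from zero therefore stay below $\hat V-\check V$, and they increase to $\varepsilon$. ∎

### 5.3 Size of the Error Bound

From now on, the noise and the regions satisfy Assumption 2. The letters $C$ and $c$ denote positive constants that may change between occurrences.

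By Fact A, $p_v>0$ almost everywhere. The function $P[y+\mathbf v\in X]$ is therefore less than one. It is also continuous and vanishes at infinity, so
$$\lambda:=\sup_yP[y+\mathbf v\in X]<1.$$

For live $s$, let $X^s=\{x\in X:s\cdot L(x)\text{ is live}\}$. Let $W_s(y)$ be the optimal satisfaction probability when the DFA is in $s$ and the next state is $y+\mathbf v$. Then $V(x,s)=\max_uW_s(F_u(x))$, and $W=(W_s)_s$ is the fixed point of a $\lambda$-contraction:
$$W_s(y)=P[y+\mathbf v\in E_s(\mathsf{acc})]+\int_{X^s}p_v(x-y)\max_uW_{s\cdot L(x)}(F_u(x))\,dx. \tag{7}$$

Thus $W_s(y)$ is the integral of $p_v(x-y)$ against a $[0,1]$-valued function on $X$. It is analytic and vanishes at infinity, and each of its derivatives is bounded on compact sets uniformly in $F$. Induction on the length of an accepting word of present labels shows that $W_s>0$. In particular, $W_s$ is not constant. If $s$ is terminal, then $X^s$ is null and $W_s$ does not depend on $F$.

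Write $\Delta_s(y,y')=W_s(y)-W_s(y')$ and $F_{uu'}(x)=(F_u(x),F_{u'}(x))$.

**Definition 1 (Regularity).** Let $\mathcal T(t)$ be the set of $x\in X$ for which there are $u\ne u'$ and a state $s$ such that

- $s$ is inner and $|\Delta_s(F_{uu'}(x))|\le t$, or
- $s$ is terminal and $\operatorname{dist}(F_{uu'}(x),\{\Delta_s=0\})\le t$.

Points of $\mathcal T(0)$ are *ties*. Put $\omega(t)=\operatorname{vol}\mathcal T(t)$. The dynamics $F$ are *regular* if $\omega(t)=O(t)$ as $t\to0$.

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $C$, independent of the data and the partition, such that the abstraction (4) satisfies the following on $\mathcal E$ whenever $\rho\le1$:*
$$\varepsilon_x\le C\rho\quad(x\in X),\qquad \varepsilon_x\le C\rho\,\omega(C\rho)\quad(x\notin\mathcal T(C\rho)).$$

*Proof.* All boxes $Y(q,u)$ lie in a fixed ball $K$, and $p_v$ is bounded and Lipschitz on $X-K$. For $z'\ne\mathsf{rej}$, the interval (4) has length at most $C\rho\operatorname{vol}E_s(z')$. Taking complements bounds the length for $\mathsf{rej}$ by $C\rho\operatorname{vol}X$. So any two members of $\Gamma(z,u)$ are within $C\rho$ in $\ell^1$. Each puts mass at most $\lambda$ on the nonabsorbing states. Therefore
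$$\hat Q(z,u)-\check Q(z,u)\le\lambda\|\hat V-\check V\|_\infty+C\rho .$$
Since $\hat V-\check V\le\max_u(\hat Q-\check Q)$, both differences are at most $C\rho$. Theorem 1 now gives $d\le\varepsilon\le C\rho$.

Suppose $d(z)>0$ at $z=(q,s)$, and put $u'=\pi(z)$. For some $u\ne u'$, both intervals $[\check Q(z,u),\hat Q(z,u)]$ and $[\check Q(z,u'),\hat Q(z,u')]$ contain $\check V(z)$. For $x\in q$ they contain $W_s(F_u(x))$ and $W_s(F_{u'}(x))$ respectively, because $\check V\le V\le\hat V$. Hence $|\Delta_s(F_{uu'}(x))|\le C\rho$.

If $s$ is terminal, these intervals lie in $W_s(Y(q,u))$ and $W_s(Y(q,u'))$ by (4). Then $\Delta_s$ has a zero in $Y(q,u)\times Y(q,u')$, within $\sqrt2\rho$ of $F_{uu'}(x)$. For both kinds of state we conclude that $q\subseteq\mathcal T(C\rho)$.

Let $b$ be the maximum of $\gamma\cdot\varepsilon$ over all $z$ and $\gamma\in\Gamma(z,\pi(z))$. Then $\varepsilon\le d+b$, and $\varepsilon$ vanishes at the absorbing states. The mass that $\gamma$ puts on the states over a cell $q'$ is at most $C\operatorname{vol}q'$. Hence
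$$b\le C\rho\,\omega(C\rho)+\lambda b .$$
For $x\notin\mathcal T(C\rho)$ we have $d(z_x)=0$, so $\varepsilon_x\le b$. ∎

## 6 Regularity of Almost Every System

Let $\mathcal C=C(X;\mathbb R^n)^U$ with the supremum norm, and write $\|h\|_1=\sum_u\int_X|h_u|$. Fix any Lipschitz $F^0\in\mathcal C$.

Let $\zeta$ have $n|U|$ independent components. Each is a centred Gaussian process on $X$ with Lipschitz paths and covariance $k$, and we require the RKHS of $k$ to be dense in $C(X)$. The amplitude of $k$ may be arbitrarily small.

Let $\mu$ be the law of $F^0+\zeta$. Its Cameron–Martin space $\mathcal H$ is dense in $\mathcal C$. The members of $\mathcal H$ are Lipschitz, because translation by them preserves the full measure of the Lipschitz maps.

Call the DFA *simple* if for every inner $s$ there is a present label $\ell$ such that $s\cdot\ell$ is the unique live state in $\{t\cdot\ell:t\text{ live}\}$. Reach-avoid formulas have simple DFAs, since they have at most one live state. So does the formula $\mathcal G\neg O\wedge\mathcal FD_1\wedge\mathcal FD_2$ of [1] for disjoint regions of positive volume, using the labels $\{D_1\}$ and $\{D_2\}$.

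**Theorem 3.** *Let $p_v$ be real-analytic and let every $\partial X_\ell$ be null. For $\mu$-almost every $F$, we have $\omega(t)\to0$ as $t\to0$. Moreover, $\mu$-almost every $F$ is regular in each of the following cases:*

*(a) $k$ is a Matérn kernel of any smoothness greater than one, and $\varphi$ is arbitrary;*

*(b) the DFA is simple, and $k$ is any covariance as above.*

The proof rests on one observation: a change in $F$ near a single point moves the successor of that point but hardly moves $W$. This breaks a tie unless both competing successors are critical points of $W_s$. Most of the work goes into excluding that case.

We repeatedly use the fact that every open cover of a subset of $\mathcal C$, or of $\mathcal C\times X$, has a countable subcover.

### 6.1 Local Perturbations

Write $W^F$ for the solution of (7) with dynamics $F\in\mathcal C$.

**Lemma 2.** *(i) For $F,F'$ in a bounded subset of $\mathcal C$, a closed ball $K$ and $j\ge0$,*
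$$\|W^F-W^{F'}\|_{C^j(K)}\le C\|F-F'\|_1 .$$

*(ii) Let $\Theta^F(y,y')$ be a fixed linear combination of partial derivatives, of any orders including zero, of $W^F_s(y)$ and $W^F_s(y')$. For $u\neq u'$ put $\Psi(F,x)=\Theta^F(F_{uu'}(x))$. For each $(F,x_0)$ there is $C$ such that, for all $h\in\mathcal C$,*
$$\limsup_{(F',x,t)\to(F,x_0,0)}\left|\frac{\Psi(F'+th,x)-\Psi(F',x)}t-\nabla\Theta^F(F_{uu'}(x_0))\cdot h_{uu'}(x_0)\right|\le C\|h\|_1 .$$

*Proof.* (i) Enlarge $K$ to contain the ranges of the dynamics, and let $e=\max_s\sup_K|W_s^F-W_s^{F'}|$. The maxima in (7) differ by at most $e+C\sum_u|F_u(x)-F'_u(x)|$. Hence $e\le\lambda e+C\|F-F'\|_1$. Differentiating (7) under the integral gives the bound for derivatives.

(ii) By (i), changing $\Theta^{F'}$ to $\Theta^{F'+th}$ contributes at most $C|t|\|h\|_1$. Apply the mean value theorem to the change of argument, and note that $\nabla\Theta^{F'}\to\nabla\Theta^F$ locally uniformly. ∎

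Any dense subspace of $\mathcal C$ contains maps $h$ with $h(x_0)$ arbitrarily close to a prescribed value and $\|h\|_1$ arbitrarily small. Suppose that $\nabla\Theta^F(F_{uu'}(x_0))\ne0$. Lemma 2 then provides $h\in\mathcal H$, $a>0$, an open ball $\mathcal N\ni F$ and a relatively open set $O\ni x_0$ such that
$$\Psi(F'+th,x)-\Psi(F',x)\ge at\qquad(t\ge0;\ \ F',F'+th\in\mathcal N;\ \ x\in O). \tag{8}$$

**Lemma 3.** *Let $\Psi$ be any continuous function satisfying (8).*

*(i) For each $x\in O$, the set $\{F\in\mathcal N:\Psi(F,x)=0\}$ is $\mu$-null.*

*(ii) For $\mu$-almost every $F\in\mathcal N$, $\operatorname{vol}\{x\in O:|\Psi(F,x)|\le\tau\}=O(\tau)$ as $\tau\to0$.*

*Proof.* Fix $F'\in\mathcal C$, and consider the open interval $I=\{t:F'+th\in\mathcal N\}$. For each $x$, the function $t\mapsto\Psi(F'+th,x)$ has at most one zero $t(x)$ in $I$. Fact B gives (i).

The function $t(x)$ is continuous on the relatively open set where it exists. Let $\nu$ be the image of volume under it, a finite measure on $I$. If $[t-\tau/a,t+\tau/a]\subset I$, then (8) implies
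$$\operatorname{vol}\{x\in O:|\Psi(F'+th,x)|\le\tau\}\le\nu([t-\tau/a,t+\tau/a]).$$
The distribution function of $\nu$ is differentiable almost everywhere, so the right side is $O(\tau)$ for almost every $t\in I$. The exceptional set in (ii) is Borel, since it suffices to test $\tau=2^{-j}$. Fact B applies again. ∎

**Lemma 4.** *In case (a), almost surely no nonzero analytic function on $\mathbb R^{2n}$ vanishes on the graph of some $F_u$ over an open ball contained in $X$.*

*Proof.* Suppose $H(x,y)$ is such a function. Its $y$-derivatives cannot all vanish on that graph, since $H$ would then be zero. Replacing $H$ by one of these derivatives, we may assume that $H$ vanishes on the graph and that $\partial_{y_j}H(x_0,F_u(x_0))\ne0$. By continuity, $x_0$ can be taken to be a rational point of the ball.

Let $G(x)\in\mathbb R^{2n-1}$ consist of $x$ and the components of $F_u(x)$ other than the $j$-th. The implicit function theorem gives
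$$F_u^{(j)}=\psi\circ G\quad\text{near }x_0,\text{ for some smooth }\psi. \tag{9}$$
It suffices to show that (9) has probability zero for fixed $u,j,x_0$.

The Matérn RKHS on $\mathbb R^n$ is a Sobolev space. Hence, for some integer $r$, a smooth bump of height one and radius $\tau\le1$ has norm at most $C\tau^{-r}$. Put $x_i=x_0+i\tau e_1$ for $0\le i\le(r+2)^{2n}$, with $\tau$ small.

These points outnumber the monomials of degree less than $r+2$ in $2n-1$ variables. So we can choose coefficients $c_i$, measurably in $G$ and with $\max|c_i|=1$, such that $\sum c_iP(G(x_i))=0$ for every polynomial $P$ of degree less than $r+2$. Let
$$S_\tau=\sum_i c_iF_u^{(j)}(x_i).$$
Since $G$ is Lipschitz, (9) and Taylor's theorem give $S_\tau=O(\tau^{r+2})$.

Given $G$, however, $S_\tau$ is Gaussian with standard deviation $\sup_{\|w\|_k\le1}|\sum c_iw(x_i)|$. A bump at a point with $|c_i|=1$ shows that this is at least $c\tau^r$. Thus $P[|S_\tau|\le\tau^{r+1}]\le C\tau$. The probability that this event occurs for all sufficiently small $\tau\in\{1/m:m\in\mathbb N\}$ is zero. ∎

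### 6.2 Proof of Theorem 3

**Step 1: ties are null.** Fix $x$, a live $s$, and $u\ne u'$. Suppose that $\Delta_s(F_{uu'}(x))=0$ or $\nabla W_s(F_u(x))=0$. The analytic function $\Delta_s$ is nonzero, and so is one of its first derivatives in $y$. In either case, therefore, some partial derivative $\Theta$ of $\Delta_s$, possibly of order zero, vanishes at $F_{uu'}(x)$ with nonzero gradient.

There are countably many choices of $\Theta$. By (8), Lemma 3(i) and a countable subcover, the set of such $F$ is null. Fubini's theorem shows that, for almost every $F$,
$$\text{almost every }x\in X\text{ is not a tie and has }\nabla W_s(F_u(x))\ne0\text{ for all live }s\text{ and all }u. \tag{10}$$
The sets $\mathcal T(t)$ decrease to $\mathcal T(0)$, so $\omega(t)\to0$.

For the rest of the proof assume (a) or (b). Call $F$ *good* if it is Lipschitz, satisfies (10), and in case (a) satisfies the conclusion of Lemma 4. Almost every $F$ is good.

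**Step 2: differentiating $W$ at a good $F$.** Let $K$ be a closed ball containing the ranges of all dynamics near $F$. In the following integrals, $s'=s\cdot L(x)$ and $u$ is the optimal mode at $(x,s')$, which is unique almost everywhere:
$$(Jh)_s(y)=\int_{X^s}p_v(x-y)\,\nabla W_{s'}(F_u(x))\cdot h_u(x)\,dx,$$
$$(Rw)_s(y)=\int_{X^s}p_v(x-y)\,w_{s'}(F_u(x))\,dx .$$
The operator $R$ has norm at most $\lambda$ on tuples of functions in $C(K)$, and maps them boundedly into $C^1(K)$. Define $\dot W[h]=(I-R)^{-1}Jh$. Then
$$\|\dot W[h]\|_{C^1(K)}\le C\|h\|_1. \tag{11}$$
We claim that, as $F',F''\to F$,
$$\|W^{F''}-W^{F'}-\dot W[F''-F']\|_{C^1(K)}=o(\|F''-F'\|_\infty). \tag{12}$$

Put $h=F''-F'$ and $w=W^{F''}-W^{F'}$. If $x$ is not a tie for $F$, the maxima in (7) for $F'$ and $F''$ are eventually both attained at $u$. By Lemma 2(i), their difference is
$$\nabla W_{s'}(F_u(x))\cdot h_u(x)+w_{s'}(F_u(x))+o(\|h\|_\infty).$$
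The remainder is also $O(\|h\|_\infty)$ uniformly in $x$. Dominated convergence gives $w=Jh+Rw+o(\|h\|_\infty)$ in $C^1(K)$. The two properties of $R$ now yield (12).

**Step 3: no cancellation between automaton states.** Let $F$ be good and $s$ inner. Let $\mathcal Dw=\sum_i\xi_i\cdot\nabla w(y_i)$ be a finite sum, with distinct points $y_i\in K$ and with the $\xi_i$ not all zero. We claim that the functional $h\mapsto\mathcal D\dot W_s[h]$ is not zero.

By the Riesz representation theorem, there are finite signed measures $\nu_t$ on $K$, indexed by the live states, such that
$$\mathcal D\big(R(I-R)^{-1}w\big)_s=\sum_t\int w_t\,d\nu_t .$$
Define the compactly supported distributions $M_t=\nu_t+\mathbf 1_{t=s}\mathcal D$ and the analytic functions $m_t=p_v*M_t$. Since $\dot W[h]=Jh+R(I-R)^{-1}Jh$,
$$\mathcal D\dot W_s[h]=\sum_t\int_{X^t}m_t(x)\,\nabla W_{t\cdot L(x)}(F_u(x))\cdot h_u(x)\,dx, \tag{13}$$
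where $u$ is optimal at $(x,t\cdot L(x))$.

Choose a present label $\ell$ with $s\cdot\ell$ live. In case (b), choose it as in the definition of a simple DFA. The interior of $X_\ell$ has positive volume, so by (10) it contains an open ball $O$ on which the optimal mode of every live state is constant. Let $u$ be that mode for $s\cdot\ell$.

Let $I$ be the set of live $t$ for which $t\cdot\ell$ is live and has optimal mode $u$ on $O$. Then $s\in I$. Put
$$H(x,y)=\sum_{t\in I}m_t(x)\,W_{t\cdot\ell}(y).$$
If (13) vanishes for all $h$, then testing with $h_u$ supported in $O$, and all other modes unperturbed, gives
$$\nabla_yH(x,F_u(x))=0\qquad(x\in O). \tag{14}$$

For fixed $y$ we have $H(\cdot,y)=p_v*M$, where $M$ is $W_{s\cdot\ell}(y)\mathcal D$ plus a finite measure. This $M$ is nonzero, because $W_{s\cdot\ell}(y)>0$ and $\mathcal D$ is not a measure. Its Fourier transform is entire, and that of $p_v$ is nonzero near the origin. Hence $p_v*M\ne0$, and $H\not\equiv0$.

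Since $H(x,y)\to0$ as $|y|\to\infty$, some $\partial_{y_j}H$ is a nonzero analytic function. In case (a), (14) then contradicts Lemma 4. In case (b), $H(x,y)=m(x)W_{s\cdot\ell}(y)$ with $m$ analytic and nonzero almost everywhere, so (14) contradicts (10). This proves the claim.

**Step 4: two successors are never both critical.** Fix an inner $s$ and $u\ne u'$. Define two maps into $\mathbb R^{2n}$:
$$\Phi_1(F,x)=\big(F_u(x)-F_{u'}(x),\ \nabla W^F_s(F_u(x))\big),$$
$$\Phi_2(F,x)=\big(\nabla W^F_s(F_u(x)),\ \nabla W^F_s(F_{u'}(x))\big).$$
We show that, almost surely, $\Phi_2(F,\cdot)$ has no zero in $X$.

Take a good $F$ and a point $x_0\in X$, and let $(y,y')=F_{uu'}(x_0)$. The linear map
$$h\mapsto\big(h(x_0),\ \nabla\dot W_s[h](y),\ \nabla\dot W_s[h](y')\big)$$
is onto, where the last entry is omitted if $y=y'$. To see this, consider a linear relation among its entries. By (11) and localization near $x_0$, the relation does not involve $h(x_0)$. By Step 3 it is then trivial.

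The derivative of $\nabla W_s^F(F_u(x_0))$ in the direction $h$ is
$$\nabla^2W_s(y)\,h_u(x_0)+\nabla\dot W_s[h](y),$$
and similarly for $u'$. So the derivative of $\Phi_1$ with respect to $F$ is onto, and that of $\Phi_2$ is onto if $y\ne y'$.

Let $\Phi$ be $\Phi_1$, or $\Phi_2$ in the case $y\ne y'$. By density, there are $h_1,\dots,h_{2n}\in\mathcal H$ that the derivative maps to the standard basis. Write $t\cdot h=\sum t_ih_i$. By (12) and Lemma 2(i), there is a bounded open neighbourhood $\mathcal N\times O$ of $(F,x_0)$ such that
$$|\Phi(F'+t\cdot h,x)-\Phi(F'+\tilde t\cdot h,x)|\ge\tfrac12|t-\tilde t|$$
whenever $x\in O$ and both dynamics lie in $\mathcal N$.

Fix a Lipschitz $F'$. Then $\Phi(F'+t\cdot h,x)$ is Lipschitz in $x$, uniformly over the bounded set of relevant $t$. Any two of its zeros $(t,x)$ and $(\tilde t,\tilde x)$ in this neighbourhood therefore satisfy $|t-\tilde t|\le C|x-\tilde x|$. The parameters $t\in\mathbb R^{2n}$ that admit a zero form a Lipschitz image of a subset of $\mathbb R^n$, which is Lebesgue-null.

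The Lipschitz dynamics in $\mathcal N$ for which $\Phi$ has a zero in $O$ form an $F_\sigma$ set. By Fact B, this set is $\mu$-null.

Passing to countable subcovers, we find that almost surely $\Phi_1$ has no zero, and $\Phi_2$ has no zero with $F_u(x)\ne F_{u'}(x)$. Any remaining zero of $\Phi_2$ would be a zero of $\Phi_1$, so there is none.

**Step 5: inner states.** Cover the pairs $(F,x)$ with $\nabla\Delta_s(F_{uu'}(x))\ne0$ by countably many sets $\mathcal N\times O$ on which (8) holds with $\Theta=\Delta_s$. Almost every $F$ avoids all the exceptional sets of Lemma 3(ii). By Step 4, almost every $F$ also has $\{F\}\times X$ inside the union of the cover. By compactness, finitely many members suffice, and so
$$\operatorname{vol}\{x\in X:|\Delta_s(F_{uu'}(x))|\le\tau\}=O(\tau).$$

**Step 6: terminal states.** Here $\Delta_s$ does not depend on $F$. Fix an integer $j$, and let $\mathcal N=\{\|F\|_\infty<j\}$. By Fact A, the zeros of $\Delta_s$ within distance one of the possible values of $F_{uu'}$ lie in finitely many Lipschitz hypersurfaces $\{\psi_i=0\}$, with directions $e_i$. For $\tau\le1$,
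$$\operatorname{dist}(F_{uu'}(x),\{\Delta_s=0\})\le\tau\quad\Longrightarrow\quad|\psi_i(F_{uu'}(x))|\le C\tau\ \text{ for some }i.$$

For each $i$, choose $h\in\mathcal H$ with $|h_{uu'}-e_i|\le1/(2\operatorname{Lip}\psi_i)$ on $X$. Then $\Psi(F,x)=\psi_i(F_{uu'}(x))$ satisfies (8) with $O=X$ and $a=1/2$. Lemma 3(ii) gives the bound $O(\tau)$ for almost every $F\in\mathcal N$, and $j$ was arbitrary.

Summing over $s$, $u$ and $u'$ proves regularity. ∎

### 6.3 Second-Order Guarantee

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $F=f+g$ be regular, as is almost surely the case under Theorem 3(a) or (b). Use the abstraction (4).*

*(i) On $\mathcal E$, whenever $\rho\le1$,*
$$p^*(x)-p^\pi(x)\le\varepsilon_x\le C\rho^2$$
*for all $x$ outside a set of volume at most $C\rho$, and $\int_X\varepsilon_x\,dx\le C\rho^2$.*

*(ii) Suppose that $X$ is a box, $\kappa$ is the squared exponential kernel, the starting points are i.i.d. uniform, and $\eta\le N^{-1/2}$. For fixed $\delta$ and all large $N$, with probability at least $1-\delta-1/N$, (2) holds and*
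$$\int_X\varepsilon_x\,dx\le C\,\frac{(\log N)^{3n+1}}N .$$

*The constants do not depend on $N$, the data or the partition, and the algorithm does not use them.*

*Proof.* Part (i) follows from Theorems 1 and 2 and the bound $\omega(t)\le Ct$.

For (ii), take $w$ as in (3), and let $m=\lceil\log N\rceil$. By the reproducing property, the directional derivatives of $w$ of order $m$ are at most $C^m\sqrt{m!}$. Its Taylor polynomial $P$ of degree less than $m$ therefore satisfies $|w-P|\le C^m/\sqrt{m!}\le1/N$ on $X$ for large $N$. In particular, $\sum_jP(x_j)^2\le4$.

Markov's polynomial inequality gives $\|\nabla P\|_\infty\le Cm^2\|P\|_\infty$ on $X$. Hence there is a fixed division of $X$ into $O(m^{2n})$ congruent boxes such that every such $P$ has $|P|\ge\|P\|_\infty/2$ throughout one of them. By a Chernoff bound, with probability at least $1-1/N$ each box contains at least $cN/m^{2n}$ starting points of each mode.

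On that event $\|P\|_\infty^2\le Cm^{2n}/N$, and so $\|\sigma_u\|_\infty^2\le Cm^{2n}/N$. Since $\beta_u^2=O(\log^{n+1}N)$, (5) gives $\rho^2\le C(\log N)^{3n+1}/N$. Now apply (i). ∎

An averaged error of $\epsilon$ is thus certified with $\tilde O(1/\epsilon)$ samples and $O(\epsilon^{-n/2})$ cells.

Regularity depends only on the sum $f+g$, so the perturbation can be placed in either part.

- **In $f$.** This covers every formula, kernel $\kappa$ and unknown part $g$, provided $f+g$ is Lipschitz.
- **In $g$, for Matérn $\kappa$.** A sufficiently smooth Matérn process has paths in $\mathcal H_\kappa$. This covers every fixed Lipschitz $f$ and every formula.
- **In $g$, for squared exponential $\kappa$.** Take components $\sum_j2^{-j}\xi_je_j$, with $(e_j)$ an orthonormal basis of $\mathcal H_\kappa$ and $\xi_j$ independent standard normal variables. This covers every fixed Lipschitz $f$ and every simple DFA. For other DFAs we obtain only $\int_X\varepsilon_x\,dx=o(\rho)$.

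In the last two cases, the conclusion persists after conditioning on the norm bound in Assumption 1.

## 7 Lower Bounds

We say that $F$ *switches* if there are a mode $u$ and an open ball $O\subseteq X$ of constant label, with $s=s_x$ live on $O$, such that $\nabla W_s(F_u(x))\ne0$ on $O$ and
$$G(x)=\min_{u'\ne u}\Delta_s(F_{uu'}(x))$$
takes both signs on $O$.

A procedure observes $N$ transitions per mode, and may choose their starting points in $X$ adaptively. It is *valid* if its output is correct with probability at least $1-\delta$ for every $g$ satisfying Assumption 1.

**Theorem 5.** *Let the noise be nondegenerate Gaussian, let Assumption 2 hold, and let $\mathcal H_\kappa$ be dense in $C(X)$. Suppose that all $\|g_u^{(i)}\|_\kappa<B$ and that $F$ is regular and switches. There is $c>0$ such that, for all large $N$, each of the following holds with probability at least $3/4-2\delta$ under $F$.*

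*(i) Any given valid procedure that outputs a bracket $p_-\le p^*\le p_+$ has $\int_X(p_+-p_-)\,dx\ge c/\sqrt N$.*

*(ii) Any given valid procedure that outputs a strategy and a bound (2) has $\int_X\varepsilon_x\,dx\ge c/N$.*

*Proof.* We use Le Cam's two-point method. By regularity, $\{G=0\}$ is null. The closures of $\{G>0\}$ and $\{G<0\}$ thus cover the connected set $O$, so they share a point $x_0\in O$.

Choose $h$ with components in $\mathcal H_\kappa$, nonzero only in mode $u$, with $h_u(x_0)$ close to $\nabla W_s(F_u(x_0))$ and $\|h\|_1$ small. By Lemma 2(ii), there are $a>0$ and a ball $O'\subseteq O$ around $x_0$ such that, for small $t>0$ and all $x\in O'$:

- replacing $F$ by $F+th$ raises $W^F_s(F_u(x))$ by at least $at$;
- replacing $F$ by $F-th$ lowers $G(x)$ by at least $at$.

By the chain rule, the Kullback–Leibler divergence between the data laws under $F$ and $F\pm th$ is at most $CNt^2$. Take $t=c_0/\sqrt N$, with $c_0$ so small that Pinsker's inequality bounds the total variation distance by $1/8$. For large $N$, both alternatives satisfy Assumption 1. For either alternative, the output is then correct for both it and $F$ with probability at least $3/4-2\delta$ under $F$.

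(i) On the fixed nonempty open set $O'\cap\{G>0\}$, the optimal probability under $F+th$ exceeds that under $F$ by at least $at$. A bracket that is correct for both has width at least $at$ there.

(ii) Let $A_t=\{x\in O':at/3\le G(x)\le2at/3\}$. Choose two small congruent balls in $O'$, with $G<0$ on one and $G\ge c$ on the other, and join them by parallel segments. Since $G$ is Lipschitz, for small $t$ each segment meets $A_t$ in length at least $ct$. Fubini's theorem gives $\operatorname{vol}A_t\ge ct$.

At $x\in A_t$, a strategy that starts with $u$ loses at least $at/3$ under $F-th$. Any other strategy loses at least $at/3$ under $F$. A bound that is correct for both systems therefore has $\varepsilon_x\ge at/3$ on $A_t$, and its integral is at least $ct^2$. ∎

## 8 Case Studies

The following examples are worked out analytically.

### 8.1 Linear Switched System with Two Modes

Let $X=[-2,2]$, $Des=\{3/2\le|x|\le2\}$ and $\varphi=\mathcal F\,Des$. Take $f_1(x)=x+1$, $f_2(x)=x-1$ and $\mathbf v\sim\mathcal N(0,4)$. The learner uses the squared exponential kernel and does not know that $g=0$.

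There is one live state, and $W$ is even by symmetry. Differentiating (7) gives
$$(\log W)''(y)=-\tfrac14+\tfrac1{16}\operatorname{Var}_y,$$
where $\operatorname{Var}_y<4$ is the variance of a density on $[-2,2]$. Hence $W$ is strictly log-concave, and $W'<0$ on $(0,\infty)$.

It follows that $G(x)=W(x+1)-W(x-1)$ vanishes only at $0$, with $G'(0)=2W'(1)\ne0$. The system is regular and switches. By Theorems 4 and 5, the averaged bound (6) has order $1/N$ up to logarithms, while every valid bracket has order at least $1/\sqrt N$.

### 8.2 An Exceptional System

Change the example so that $f_1=f_2=x+1$. Since $W$ is analytic and nonconstant, $W'(x_0+1)\ne0$ for some $x_0\in(-1,1)$. The two perturbations $\pm th$ from Section 7 make opposite modes better by $at$ on a fixed interval around $x_0$.

With probability at least $3/4-2\delta$, a valid bound is correct for both perturbations, and then $\int_X\varepsilon_x\,dx\ge c/\sqrt N$. So no procedure attains the rate of Theorem 4 at every system.

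### 8.3 Failure of the Usual Margin Condition

Let $X=[-2,2]^2$, $Des=\{1\le|x|\le2\}$ and $\varphi=\mathcal X\,Des$, with small isotropic Gaussian noise. The only live state is terminal. The function $W$ is radial and attains its maximum on a circle of radius $r_0>0$. By analyticity, near that circle
$$W(y)=\max W-a(|y|)^{2j}$$
for some $j\ge1$ and some analytic $a$ with $a(r_0)=0\ne a'(r_0)$.

Consider dynamics $C^1$-close to $F_i(x)=(r_0+x^{(i)},0)$, $i=1,2$. The functions $a_i=a(|F_i(x)|)$ are local coordinates whose range contains a neighbourhood of the origin. There $|\Delta|\le C|a_1^2-a_2^2|$, so for small $t$
$$\operatorname{vol}\{x:0<|\Delta(F_{12}(x))|\le t\}\ge c\,t\log(1/t).$$

The margin condition with exponent one thus fails on a $C^1$-open set of systems. Theorem 4 still holds for almost all of them. This is the reason for treating terminal states separately in Definition 1, and for merging the accepting successors in (4).

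## 9 Conclusion

One additional reachability computation gives an optimality bound that is never larger than that of [1] on the same sound abstraction. Under Assumption 2, its average over initial states is of second order for almost every system in the sense of Theorem 3. In the common setting of Theorems 4(ii) and 5, it has the optimal sample rate up to logarithms, which no bracket attains.

The constants depend on the system and may be large, in particular when $\lambda$ is close to one. For non-analytic noise, including truncated Gaussians, we prove correctness and domination but no rate. For a fixed $f$, perturbations within the squared exponential RKHS, and a DFA that is not simple, we prove only $o(\rho)$; the second-order rate in that case remains open.
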